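\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}

\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\e}{\mathbf e}
\newcommand{\bd}{\mathbf d}
\newcommand{\bv}{\mathbf v}
\newcommand{\zero}{\mathbf 0}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{^{\top}}
\newcommand{\MVS}{S_{\mathtt{MVP}}}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Iteration Bounds for Parallel Decomposition Algorithms in SVM Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

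\begin{abstract}
A Support Vector Machine with $n$ samples can be trained in parallel by
optimizing $q$ disjoint blocks of at most $p$ dual variables at the same time.
The analysis of this scheme by Manno, Palagi and Sagratella is asymptotic and
shows no gain from using several blocks. We give a rule for choosing the blocks
under which the iterates converge linearly to a solution, for every positive
semidefinite kernel, at a rate that improves with $q$. For condition number
$\kappa$, the error is halved in $O(n/p+\kappa n/\min\{pq,n\})$ iterations.
We prove that, in the worst case over problems and starting points, no choice of
blocks, proximal parameters and stepsizes in $[0,1]$ does better by more than a
constant factor.
\end{abstract}
\noindent\textbf{Keywords.} Support Vector Machine, Decomposition Algorithm,
Parallel Speedup, Linear Convergence, Lower Bound

\section{Introduction}

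Training a Support Vector Machine (SVM) with a bias term on samples
$\z_1,\dots,\z_n$ with labels $\y\in\{-1,1\}^n$ amounts to solving
\begin{equation}\label{eq:problem}
 \min_{\x\in\F}\ f(\x):=\tfrac12\x\T Q\x-\e\T\x,
 \qquad \F:=\{\x\in\mathbb R^n:\ \y\T\x=0,\ \zero\le\x\le C\e\}.
\end{equation}
Here $C>0$, $\e=(1,\dots,1)\T$, and $Q_{rs}=y_ry_sK(\z_r,\z_s)$ for a positive
semidefinite kernel $K$. Columns of $Q$ are expensive, so decomposition
algorithms change only a small block of variables per iteration.

For one block per iteration, convergence rates are available. List and Simon
\cite{LS} obtained polynomial iteration bounds from rate certifying working
sets. Tseng and Yun \cite{TY1,TY2} obtained linear convergence by extracting the
block from a conformal decomposition of a projected gradient step. For blocks of
size $p$, this approach guarantees a constant-factor error reduction in
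$O(n\Lambda_p/(p\mu))$ iterations, where $\Lambda_p$ bounds the curvature of $f$
on a block and $\mu$ measures its growth away from the solutions; see Ramesh et
al.\ \cite[Section 3.2]{Ramesh}.

Parallel methods are well understood when the bias, and with it the equality
constraint, is dropped. Simultaneous updates then give a speedup governed by the
spectral norm of $Q$ \cite{RT,TBRS}. With the bias, a variable can move only if
others in its block compensate, and their bounds may prevent this. Liuzzi,
Palagi and Piacentini \cite{LPP} proved convergence of a Jacobi-type method in
this setting. Manno, Palagi and Sagratella \cite{MPS,MPS2} introduced the general
model that we study, in which disjoint blocks are optimized independently and
their steps are combined through one stepsize. The main theorems of \cite{MPS}
assert that the length of the step along the most violating pair tends to zero,
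provided a so-called descent block is selected regularly. They give no rate and,
as their authors point out, do not imply convergence to a solution. Reddi et
al.\ \cite{Reddi} analyzed asynchronous pair updates under coupling constraints,
leaving the case of bounded variables open. Recently Gupta \cite{Gupta} proved
linear convergence for aggregated pair steps on the hard-margin problem. That
rate does not improve with the number of pairs, and a gain is shown only for a
step whose pairs are unclipped and nearly orthogonal. We know of no iteration
bound for the model of \cite{MPS} that decreases with the number of blocks.

In this work we determine how much can be gained from $q$ blocks of size $p$.
We keep the model of \cite{MPS} and replace the descent block by a selection
rule that costs $O(n\log n)$ operations and no kernel evaluation. Some
replacement is necessary, as Example~\ref{ex:jam} shows. Our main result,
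Theorem~\ref{th:main}, states that the whole sequence of iterates converges to a
solution with Armijo, exact or diminishing stepsizes. With a linesearch,
relative error $\varepsilon$ is reached in expectation after
\[
 O\left(\Big(\frac np+\frac{n}{pq}\,\frac{\Lambda_p}{\mu}
 +\frac{\lambda_{\max}(Q)}{\mu}\Big)\log\frac1\varepsilon\right)
\]
iterations. Neither positive definiteness nor nondegeneracy is assumed. For
problems with condition number $\kappa$, a deterministic version of the rule is
optimal: the worst-case number of iterations needed to halve the error is
\begin{equation}\label{eq:theta}
 \Theta\left(\frac np+\frac{\kappa n}{\min\{pq,n\}}\right).
\end{equation}
The lower bound (Theorem~\ref{th:lower}) holds for every run of the model with
stepsizes at most one, even if the solution is known in advance. Thus the
worst-case speedup is of order $\min\{q,\kappa,n/p\}$. The term $n/p$ is forced
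by an unfavorable starting point, and Theorem~\ref{th:mesh} shows how to get
below it when starting from the origin.

We borrow the conformal decomposition from \cite{TY1,TY2} and the second moment
estimate for sampled blocks from \cite{RT,TBRS}. The passage from a decrease
estimate to a rate is standard. The main new tool is Lemma~\ref{lem:packing},
which extracts good \emph{disjoint} blocks from the overlapping pieces of a
conformal decomposition.

Section~\ref{sec:prelim} collects the optimality measures and
Section~\ref{sec:model} recalls the model. In Section~\ref{sec:analysis} we prove
convergence under a condition on the iterations, and in
Section~\ref{sec:partitions} we build partitions that satisfy it.
Section~\ref{sec:complexity} contains the matching upper and lower bounds.
Section~\ref{sec:mesh} treats the start from the origin.

\paragraph{Notation}
We write $X^*$ for the solution set of \eqref{eq:problem}, $f^*$ for the optimal
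value, and $h(\x):=f(\x)-f^*$. The norm $\|\cdot\|$ is Euclidean, $\|\bd\|_0$
counts the nonzero entries of $\bd$, and $\x_P$, $Q_{PP}$ are restrictions to an
index set $P$. For $j\ge2$ let
\[
 \Lambda_j:=\max\{\bd\T Q\bd:\ \|\bd\|=1,\ \y\T\bd=0,\ \|\bd\|_0\le j\}.
\]
Thus $\Lambda_j\le\min\{j\max_rQ_{rr},\lambda_{\max}(Q)\}$. We assume
$\Lambda_2>0$, since otherwise $f$ is affine on $\F$. In the algorithms and their
iteration bounds, each $\Lambda_j$ may be replaced by an upper estimate. For a
block size $2\le p\le n$ we set $N:=\lceil (n-1)/(p-1)\rceil$, so that
$n/p\le N\le 2n/p$. Expectation conditional on the history before iteration $k$
is denoted by $\E_k$. Theorem numbers of \cite{MPS} refer to that preprint.

\section{Optimality Measures and Preliminary Estimates}\label{sec:prelim}

For $\x\in\F$ put $u_r:=-y_r\nabla f(\x)_r$. Let $I_{up}(\x)$ and $I_{low}(\x)$
be the sets of indices $r$ for which the bounds allow $y_rx_r$ to increase and
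to decrease, respectively. A \emph{most violating pair} $(i,j)$ maximizes
$u_i-u_j$ over $I_{up}(\x)\times I_{low}(\x)$. The measure used in \cite{MPS} is
the length $\MVS(\x)$ of the step that minimizes $f$ over this pair. It can be
small merely because one of the two variables is close to a bound. We use
instead the decrease predicted by a projected gradient step,
\begin{equation}\label{eq:Phi}
 \Phi_\sigma(\x):=\max\Big\{-\nabla f(\x)\T\w-\frac\sigma2\|\w\|^2:\ \x+\w\in\F\Big\},
 \qquad\sigma>0.
\end{equation}
The maximizer solves a continuous quadratic knapsack problem and can be computed
in $O(n)$ operations \cite{Brucker}. The next two facts are standard; we include
their short proofs.

\begin{proposition}\label{pr:growth}
There is $\mu>0$ such that $h(\x)\ge\frac\mu2\dist(\x,X^*)^2$ for all $\x\in\F$.
If $Q\succ0$, one can take $\mu=\lambda_{\min}(Q)$.
\end{proposition}
\begin{proof}
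Fix $\x^*\in X^*$ and let $\bv=\x-\x^*$. Both terms of
$h(\x)=\nabla f(\x^*)\T\bv+\frac12\bv\T Q\bv$ are nonnegative. This gives the
second claim, and shows that $X^*$ is the subset of $\F$ on which $Q\bv=\zero$
and $\nabla f(\x^*)\T\bv=0$. By Hoffman's theorem \cite{Hoffman}, the distance
from the solution set of a consistent system of linear equations and
inequalities is at most a constant times the norm of the residual. Hence, for
some $c_0>0$ and all $\x\in\F$,
\[
 \dist(\x,X^*)^2\le c_0\big(\|Q\bv\|^2+(\nabla f(\x^*)\T\bv)^2\big)
 \le c_0\big(2\lambda_{\max}(Q)+\max_\F h\big)h(\x).\qedhere
\]
\end{proof}

From now on $\mu$ is any constant as in Proposition~\ref{pr:growth}. None of our
algorithms needs to know it.

\begin{proposition}\label{pr:Phi}
For all $\x\in\F$ and $\sigma>0$,
\[
 \Phi_\sigma(\x)\ge\max\left\{\frac{h(\x)}{1+4\sigma/\mu},\
 \frac{h(\x)^2}{h(\x)+2\sigma nC^2}\right\}.
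\]
\end{proposition}
\begin{proof}
We may assume $h=h(\x)>0$. Let $\x^*$ be the nearest solution,
$z=\sigma\|\x^*-\x\|^2$ and $s=h/(h+z)$. Taking $\w=s(\x^*-\x)$ and using
convexity,
\[
 \Phi_\sigma(\x)\ge sh-\frac{s^2z}2=\frac{h^2(2h+z)}{2(h+z)^2}\ge\frac{h^2}{h+2z}.
\]
It remains to note that $z\le2\sigma h/\mu$ and $z\le\sigma nC^2$.
\end{proof}

\section{The Parallel Model}\label{sec:model}

Given $\x^k\in\F$, a block $P_i$ and a proximal parameter $\tau_i^k\ge0$,
consider the subproblem
\begin{equation}\label{eq:sub}
 \min\Big\{f(\x^k+\bd)+\frac{\tau^k_i}2\|\bd\|^2:\ \x^k+\bd\in\F,\
 d_r=0\text{ for }r\notin P_i\Big\}.
\end{equation}
The model of \cite{MPS} can be written as follows.

\begin{algorithm}[Parallel decomposition]\label{al:model}
Start from $\x^0\in\F$. For $k=0,1,\dots$:
\begin{description}
\item[S.1 (Partition)] Partition $\{1,\dots,n\}$ into blocks $P_i$ and fix
$\tau_i^k\ge0$.
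\item[S.2 (Selection)] Pick a set $\mathcal S^k$ of block labels.
\item[S.3 (Subproblems)] For each $i\in\mathcal S^k$, in parallel, find a
solution $\bd^{k,i}$ of \eqref{eq:sub}.
\item[S.4 (Update)] Set $\bd^k=\sum_{i\in\mathcal S^k}\bd^{k,i}$, pick
$\alpha^k\in[0,1]$, and set $\x^{k+1}=\x^k+\alpha^k\bd^k$.
\end{description}
\end{algorithm}

The restriction $\alpha^k\le1$ is also made in Theorems 1--3 of \cite{MPS}.
Since the blocks are disjoint, it keeps the iterates feasible. A run that stops
at a solution is continued as a constant sequence. We put
\[
 A^k:=-\nabla f(\x^k)\T\bd^k,\qquad B^k:=(\bd^k)\T Q\bd^k,
\]
so that $f(\x^k)-f(\x^k+s\bd^k)=sA^k-s^2B^k/2$. The optimality condition of
\eqref{eq:sub}, tested at the feasible point $\bd=\zero$, gives
\begin{equation}\label{eq:block}
 A^k_i:=-\nabla f(\x^k)\T\bd^{k,i}\ \ge\
 (\bd^{k,i})\T Q\bd^{k,i}+\tau_i^k\|\bd^{k,i}\|^2 .
\end{equation}

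In \cite{MPS}, $P_i$ is a \emph{descent block} if
$\|\bd^{k,i}\|\ge\epsilon\MVS(\x^k)$ for a fixed $\epsilon>0$, and such a block
must be selected at least once in any $L+1$ consecutive iterations. This
requirement does not ensure convergence to a solution.

\begin{example}\label{ex:jam}
Let $Q=I$, $\y=(1,1,-1,-1,-1)\T$ and $C=1.1$. For $0\le t\le0.1$ let
\[
 \x(t)=(1.1,\ 1.1,\ 0.9+t,\ 0.5-t,\ 0.8)\T.
\]
Start from $\x(0.1)$ and select one block per iteration, cycling through
$\{1,3\}$, $\{2,3\}$, $\{1,4\}$, $\{2,4\}$, with $\tau^k_i=0$ and $\alpha^k=1$.
These steps are exact minimizations and satisfy Armijo's condition with any
parameter in $(0,1/2]$. From $\x(t)$, $t>0$, two steps lead to
\[
 (1.1-t/2,\ 1.1-t/4,\ 0.9+t/4,\ 0.5-t,\ 0.8)\T.
\]
Here $(1,4)$ is the unique most violating pair, so the third block is a descent
block with $\epsilon=1$. The third and fourth steps are stopped by the bounds on
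$x_1$ and $x_2$, and they lead to $\x(t/4)$. Hence $\x^k\to\x(0)$. At $\x(t)$ the
most violating pair is $(3,4)$ and $\MVS(\x(t))=\sqrt2\,(0.2+t)$. So the limit is
not a solution, and $\MVS(\x^k)$ does not tend to zero.
\end{example}

The example satisfies the hypotheses of \cite[Theorem 1]{MPS} with $L=3$, so the
limit in that statement has to be weakened to a lower limit. The example
concerns the exact sets $I_{up}$ and $I_{low}$, not the perturbed sets used in
the stopping test of \cite{MPS}.

\section{Convergence Analysis}\label{sec:analysis}

We replace descent blocks by the following condition, which is in the spirit of
the sufficient decrease conditions of \cite{LS,TY1,BPS}.

\begin{definition}[Certified iteration]\label{def:cert}
Let $\sigma>0$, $\nu\in(0,1]$ and $\omega\ge1$. Iteration $k$ is
\emph{$(\sigma,\nu,\omega)$-certified} if
\[
 \E_kA^k\ge\nu\,\Phi_\sigma(\x^k)\qquad\text{and}\qquad\E_kB^k\le\omega\,\E_kA^k.
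\]
\end{definition}

We begin with linesearches. The \emph{Armijo rule} with parameters
$\theta,\beta\in(0,1)$ takes the largest $\alpha^k\in\{1,\beta,\beta^2,\dots\}$
with $f(\x^k+\alpha^k\bd^k)\le f(\x^k)-\theta\alpha^kA^k$; for this rule we set
$c:=\theta\min\{1,4\beta(1-\theta)\}$. The \emph{exact rule} minimizes
$f(\x^k+\alpha\bd^k)$ over $[0,1]$; for this rule we set $c:=1$.

\begin{theorem}\label{th:search}
Let Algorithm~\ref{al:model} use the Armijo or the exact rule. Assume that
\begin{enumerate}[\rm(i)]
\item the iterations in a fixed set $\K$ are $(\sigma,\nu,\omega)$-certified, and
$\K$ meets $\{k,\dots,k+L\}$ for every $k\ge0$;
\item there is $\underline\tau>0$ such that each selected block has
$\tau_i^k\ge\underline\tau$ or $Q_{P_iP_i}\succ0$.
\end{enumerate}
Set $\chi=c\nu/(2\omega)$. Then
\begin{equation}\label{eq:linear}
 \E h(\x^k)\le\Big(1-\frac{\chi}{1+4\sigma/\mu}\Big)^{\lfloor k/(L+1)\rfloor}h(\x^0).
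\end{equation}
For $0<\varepsilon<h(\x^0)$, we also have $\E h(\x^k)\le\varepsilon$ whenever
\begin{equation}\label{eq:sublinear}
 \Big\lfloor\frac k{L+1}\Big\rfloor\ge
 \frac1\chi\Big(\ln\frac{h(\x^0)}\varepsilon+\frac{2\sigma nC^2}\varepsilon\Big).
\end{equation}
Moreover, $\x^k$ converges almost surely to a solution $\bar\x$, and
$\E\|\x^k-\bar\x\|\to0$ at an R-linear rate.
\end{theorem}
\begin{proof}
Let $D^k=\max_{0\le s\le1}(sA^k-s^2B^k/2)$. Then $D^k\le A^k$, and
$D^k\le(A^k)^2/(2B^k)$ if $B^k>0$. Armijo's test accepts $\alpha>0$ exactly when
$\alpha B^k\le2(1-\theta)A^k$. So either $\alpha^k=1$, or $B^k>0$ and
$\alpha^k>2\beta(1-\theta)A^k/B^k$. Under both stepsize rules, therefore,
\[
 f(\x^k)-f(\x^{k+1})\ge cD^k\ge0 .
\]
For $k\in\K$, the choice $s=1/\omega$ gives
\[
 h(\x^k)-\E_kh(\x^{k+1})\ge
 c\Big(\frac{\E_kA^k}\omega-\frac{\E_kB^k}{2\omega^2}\Big)\ge\chi\,\Phi_\sigma(\x^k).
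\]
At least $\lfloor k/(L+1)\rfloor$ of the first $k$ iterations lie in $\K$, so
Proposition~\ref{pr:Phi} yields \eqref{eq:linear}.

Put $h_k=\E h(\x^k)$ and $R=2\sigma nC^2$. The function $t^2/(t+R)$ is convex and
increasing for $t\ge0$. By Proposition~\ref{pr:Phi} and Jensen's inequality,
$h_j-h_{j+1}\ge\chi h_j^2/(h_j+R)$ for $j\in\K$. Hence
$\int_{h_{j+1}}^{h_j}(t+R)t^{-2}dt\ge\chi$ for these $j$, as long as $h_{j+1}>0$.
If $h_k>\varepsilon$, summation gives
$\chi\lfloor k/(L+1)\rfloor<\ln(h_0/\varepsilon)+R/\varepsilon$. This proves the
claim about \eqref{eq:sublinear}.

Let $\rho>0$ be the minimum of $\underline\tau$ and of the least eigenvalues of
the positive definite principal submatrices of $Q$. By (ii) and \eqref{eq:block},
$A^k\ge\rho\|\bd^k\|^2$, while $B^k\le\Lambda_n\|\bd^k\|^2$. With
$\bar s=\min\{1,\rho/\Lambda_n\}$ we obtain
\begin{equation}\label{eq:small}
 f(\x^k)-f(\x^k+s\bd^k)\ge\frac{s\rho}2\|\bd^k\|^2\qquad(0\le s\le\bar s).
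\end{equation}
The left side is at most $h(\x^k)$, so
\begin{equation}\label{eq:length}
 \E\|\bd^k\|\le\sqrt{2h_k/(\bar s\rho)} .
\end{equation}
By \eqref{eq:linear}, the series $\sum_k\E\|\x^{k+1}-\x^k\|$ is dominated by a
geometric series. Thus $\x^k$ has an almost sure limit $\bar\x\in\F$, and
$\E\|\x^k-\bar\x\|$ is bounded by the tail of that series. Finally,
$\E h(\bar\x)=0$ by bounded convergence.
\end{proof}

The next result covers the stepsizes of Theorems 2 and 3 of \cite{MPS}.

\begin{theorem}\label{th:dim}
Assume {\rm(i)} and {\rm(ii)} of Theorem~\ref{th:search}. Let
$\alpha^k\in(0,1]$ be a fixed sequence with $\alpha^k\to0$ and
$\sum_k\alpha^k=\infty$, which is nonincreasing if $L>0$. Then $\x^k$ converges
almost surely to a solution of \eqref{eq:problem}.
\end{theorem}
\begin{proof}
Inequalities \eqref{eq:small} and \eqref{eq:length} do not depend on the stepsize
rule. Choose $\bar k$ such that $\alpha^k\le\min\{\bar s,1/\omega\}$ for
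$k\ge\bar k$. From then on $f(\x^k)$ is nonincreasing by \eqref{eq:small}. For
$k\in\K$ with $k\ge\bar k$,
\[
 h(\x^k)-\E_kh(\x^{k+1})\ge\frac{\alpha^k}2\E_kA^k
 \ge\frac{\alpha^k\nu}{2(1+4\sigma/\mu)}\,h(\x^k).
\]
Let $t_k=\sum_{\bar k\le j<k}\alpha^j$. Each $j\ge\bar k+L$ can be assigned to
some $j'\in\K\cap[j-L,j]$, and $\alpha^{j'}\ge\alpha^j$. No $j'$ is used more than
$L+1$ times, so
\[
 t_k\le L+(L+1)\sum_{j\in\K,\ \bar k\le j<k}\alpha^j .
\]
Consequently $h_k\le c_1\exp(-2c_2t_k)$ for some $c_1,c_2>0$, and $h_k\to0$. Since
$t_{k+1}-t_k=\alpha^k\le1$,
\[
 \sum_{k\ge\bar k}\alpha^k\exp(-c_2t_k)\le\exp(c_2)\int_0^\infty\exp(-c_2t)\,dt<\infty .
\]
By \eqref{eq:length}, $\sum_k\E\|\x^{k+1}-\x^k\|$ is finite, and we conclude as
before.
\end{proof}

\section{Building Certified Partitions}\label{sec:partitions}

With one block, the sequential theory gives $\nu$ of order $1/N$ and $\sigma$ of
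order $\Lambda_p$. One might hope that $q$ blocks multiply $\nu$ by $q$, but all
useful blocks may need the same variable, and then only one of them can be
selected. We show that $q$ blocks \emph{divide $\sigma$ by $q$} instead. To this
end we choose the blocks from a projected gradient step whose stepsize is
proportional to $q$.

\begin{algorithm}[Steps S.1 and S.2]\label{al:rule}
The parameters are $p$, an integer $1\le q\le N$, $\tau\ge0$ and
$\Gamma\ge\Lambda_p+\tau$. Set $\sigma=14\Gamma/q$ and $\tau^k_i=\tau$ for all $i$.
\begin{description}
\item[R.1 (Long step)] Compute the maximizer $\w$ in \eqref{eq:Phi} at $\x^k$. If
$\w=\zero$, stop: $\x^k$ is optimal.
\item[R.2 (Tilings)] Let $W=\frac12\sum_r|w_r|$. Tile $[0,W)$ by intervals $J_r$
of length $|w_r|$, closed on the left and open on the right, one for each $r$
with $y_rw_r>0$. Tile it a second time in the same way, using the indices with
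$y_rw_r<0$. Put $J_r=\emptyset$ if $w_r=0$.
\item[R.3 (Pieces)] Merge the breakpoints of the two tilings that lie in $(0,W)$
into one sorted list, in which a common breakpoint appears twice. Cut $[0,W)$ at
entries number $p-1,2(p-1),\dots$ into half-open \emph{pieces}, discarding empty
ones. For a piece $I$ define
\begin{gather*}
 P(I)=\{r:J_r\cap I\ne\emptyset\},\qquad w^I_r=\operatorname{sign}(w_r)\,|J_r\cap I|,\\
 G(I)=\max_{0\le s\le1}\Big\{-s\nabla f(\x^k)\T\w^I-\frac\Gamma2s^2\|\w^I\|^2\Big\}.
\end{gather*}
\item[R.4 (Blocks)] Scan the pieces by nonincreasing $G(I)$. Accept $I$ if $P(I)$
is disjoint from $P(I')$ for every $I'$ accepted earlier. If $I_1,\dots,I_m$ are
accepted, in this order, set $P_i=P(I_i)$ and $G_i=G(I_i)$. For $m<i\le N$ set
$P_i=\emptyset$ and $G_i=0$. The remaining indices form singleton blocks that are
not selected.
\item[R.5 (Selection)] Take either $\mathcal S^k=\{1,\dots,q\}$ (\emph{greedy
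selection}), or the label $1$ together with a uniformly random subset of
$\{2,\dots,N\}$ of size $q-1$ (\emph{sampled selection}).
\end{description}
\end{algorithm}

The two tilings exist because $\y\T\w=0$. The list has at most $n-2$ entries, so
there are at most $\lfloor(n-2)/(p-1)\rfloor+1=N$ pieces. The size of $P(I)$ is
two plus the number of entries in the interior of $I$, so $|P(I)|\le p$. Each
tiling covers $I$ exactly once, which gives $\y\T\w^I=0$ and
\begin{equation}\label{eq:conformal}
 \sum_I\w^I=\w,\qquad\sum_I\|\w^I\|^2\le\|\w\|^2,\qquad\|\w^I\|\le\sqrt2\,|I| .
\end{equation}
Since $w^I_r$ lies between $0$ and $w_r$, we have $\x^k+s\w^I\in\F$ for
$0\le s\le1$. Given the gradient, the procedure takes $O(n\log n)$ operations.

Step R.4 may reject all pieces but one. The next lemma shows that the accepted
pieces nevertheless account for all of $\Phi_\sigma$.

\begin{lemma}\label{lem:packing}
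In Algorithm~\ref{al:rule},
\[
 \Phi_\sigma(\x^k)\le NG_1+q\sum_{i=1}^NG_i .
\]
\end{lemma}
\begin{proof}
Write $a_I=-\nabla f(\x^k)\T\w^I$ and $b_I=\|\w^I\|$. We first check that
\begin{equation}\label{eq:aI}
 a_I\le G(I)+b_I\sqrt{2\Gamma G(I)} .
\end{equation}
This is clear if $a_I\le0$. If $0<a_I\le\Gamma b_I^2$, then
$G(I)=a_I^2/(2\Gamma b_I^2)$ and the last term equals $a_I$. If
$a_I>\Gamma b_I^2$, then $G(I)=a_I-\Gamma b_I^2/2\ge\Gamma b_I^2/2$, so the last
term is at least $\Gamma b_I^2\ge a_I-G(I)$.

Assign each rejected piece to one previously accepted piece with which it shares
an index. Let $\mathcal C_i$ consist of $I_i$ and the pieces assigned to it. The
families $\mathcal C_1,\dots,\mathcal C_m$ partition the set of pieces, and
$G(I)\le G_i$ for $I\in\mathcal C_i$. We claim that
\begin{equation}\label{eq:Zi}
 Z_i:=\sum_{I\in\mathcal C_i}b_I\le
 2\|\w_{P_i}\|+\sqrt3\Big(\sum_{I\in\mathcal C_i}b_I^2\Big)^{1/2}.
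\end{equation}
Let $I_i=[\ell,\ell')$. If a piece to the left of $I_i$ shares an index $r$ with
it, then $\ell$ is an interior point of $J_r$. But $\ell$ is a breakpoint of one
of the tilings, so there is at most one such index, say $r^-$. Among the pieces
to the left of $I_i$ that meet $J_{r^-}$, all but at most one are contained in
$J_{r^-}$. The same argument on the right gives at most one index $r^+$. Thus,
apart from $I_i$ and at most two further pieces, every member of $\mathcal C_i$
is contained in $J_{r^-}\cup J_{r^+}$, where a missing index contributes the
empty set. This union has length at most $\sqrt2\|\w_{P_i}\|$, whether or not
$r^-=r^+$. The pieces are disjoint, so by \eqref{eq:conformal} those members
contribute at most $2\|\w_{P_i}\|$ to $Z_i$. Applying the Cauchy--Schwarz
inequality to the at most three other members proves \eqref{eq:Zi}.

The blocks $P_i$ are disjoint. Hence \eqref{eq:Zi}, \eqref{eq:conformal} and the
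triangle inequality in $\mathbb R^m$ give
\[
 \Big(\sum_iZ_i^2\Big)^{1/2}\le(2+\sqrt3)\|\w\|\le\sqrt{14}\,\|\w\| .
\]
Summing \eqref{eq:aI} over the at most $N$ pieces, we find
\begin{align*}
 -\nabla f(\x^k)\T\w
 &\le NG_1+\sum_iZ_i\sqrt{2\Gamma G_i}
 \le NG_1+\|\w\|\Big(28\Gamma\sum_iG_i\Big)^{1/2}\\
 &\le NG_1+\frac\sigma2\|\w\|^2+\frac{14\Gamma}\sigma\sum_iG_i .
\end{align*}
Since $14\Gamma/\sigma=q$, this is the assertion.
\end{proof}

\begin{theorem}\label{th:rule}
An iteration that uses Algorithm~\ref{al:rule} is
$(14\Gamma/q,\,1/(2N),\,\omega)$-certified, where one can take
\begin{enumerate}[\rm(a)]
\item $\omega=q$ for either selection and every $\tau\ge0$;
\item $\omega=1$ for greedy selection, if $\tau\ge\Lambda_{pq}$;
\item $\omega=2$ for sampled selection, if $\tau\ge q\Lambda_n/N$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $i\le m$ and $0\le s\le1$, the vector $s\w^{I_i}$ is feasible in
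\eqref{eq:sub}. Since $\Gamma\ge\Lambda_p+\tau$, optimality of $\bd^{k,i}$ gives
\[
 A_i^k\ge A_i^k-\tfrac12(\bd^{k,i})\T Q\bd^{k,i}-\tfrac\tau2\|\bd^{k,i}\|^2\ge G_i .
\]
For $i>m$ we have $\bd^{k,i}=\zero$ and $A^k_i=G_i=0$. Let $\pi_i$ be the
conditional probability that $i\in\mathcal S^k$. For both selections,
$1=\pi_1\ge\dots\ge\pi_N$ and $\sum_i\pi_i=q$. The $G_i$ are also nonincreasing.
Chebyshev's sum inequality and Lemma~\ref{lem:packing} therefore give
\[
 \E_kA^k\ge\sum_i\pi_iG_i\ge\max\Big\{G_1,\frac qN\sum_iG_i\Big\}
 \ge\frac{\Phi_\sigma(\x^k)}{2N}.
\]

It remains to bound $B^k$. By convexity and \eqref{eq:block},
$B^k\le q\sum_{i\in\mathcal S^k}(\bd^{k,i})\T Q\bd^{k,i}\le qA^k$, which is (a).
In case (b), $B^k\le\Lambda_{pq}\|\bd^k\|^2\le\tau\|\bd^k\|^2\le A^k$.

For (c) we may assume $q\ge3$, by (a). As $\tau>0$, the vectors $\bd^{k,i}$ are
uniquely defined for all $i\le N$ before the sampling. A label $i\ge2$ is
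selected with probability $\pi=(q-1)/(N-1)\le q/N$. Two distinct such labels are
both selected with probability $\pi'=\pi(q-2)/(N-2)\le\pi^2$. Let
$\bv=\bd^k-\bd^{k,1}$ and $\bar\bv=\sum_{i=2}^N\bd^{k,i}$. Then
\begin{align*}
 \E_k\,\bv\T Q\bv
 &=(\pi-\pi')\sum_{i=2}^N(\bd^{k,i})\T Q\bd^{k,i}+\pi'\,\bar\bv\T Q\bar\bv\\
 &\le\pi\sum_{i=2}^N\Big((\bd^{k,i})\T Q\bd^{k,i}+\pi\Lambda_n\|\bd^{k,i}\|^2\Big)
 \le\pi\sum_{i=2}^NA_i^k .
\end{align*}
Here we used the disjointness of the blocks, then $\pi\Lambda_n\le\tau$ and
\eqref{eq:block}. Since $B^k\le2A_1^k+2\bv\T Q\bv$, we get $\E_kB^k\le2\E_kA^k$.
\end{proof}

\section{Parallel Speedup and Its Limits}\label{sec:complexity}

By Theorem~\ref{th:rule}(a), every $\tau>0$ leads to convergence. Matching $\tau$
to the curvature gives our main result.

\begin{theorem}\label{th:main}
Let $2\le p\le n$ and $1\le q\le N$. Let Algorithm~\ref{al:model} use
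Algorithm~\ref{al:rule} at the iterations of a fixed set that meets
$\{k,\dots,k+L\}$ for every $k\ge0$, in one of the following settings:
\[
\begin{array}{llll}
 \text{sampled selection,}&\tau=q\Lambda_n/N,&\Gamma=\Lambda_p+\tau,
   &H:=N\Lambda_p/q+\Lambda_n;\\[2pt]
 \text{greedy selection,}&\tau=\Lambda_{pq},&\Gamma=2\Lambda_{pq},
   &H:=2N\Lambda_{pq}/q.
\end{array}
\]
The other iterations are arbitrary, subject to {\rm(ii)} of
Theorem~\ref{th:search}. Then, for every $\x^0\in\F$ and each stepsize rule of
Theorems~\ref{th:search} and~\ref{th:dim}, the sequence $\x^k$ converges almost
surely to a solution of \eqref{eq:problem}. With the Armijo or the exact rule and
$0<\varepsilon<h(\x^0)$, we have $\E h(\x^k)\le\varepsilon$ as soon as
\[
 \Big\lfloor\frac k{L+1}\Big\rfloor\ge\frac8c\min\left\{
 \Big(N+\frac{56H}\mu\Big)\ln\frac{h(\x^0)}\varepsilon,\ \
 N\ln\frac{h(\x^0)}\varepsilon+\frac{28HnC^2}\varepsilon\right\}.
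\]
With greedy selection, these conclusions hold for every run, without
expectations.
\end{theorem}
\begin{proof}
In both settings $H=N\Gamma/q$. By Theorem~\ref{th:rule}, the iterations that use
Algorithm~\ref{al:rule} are $(14H/N,1/(2N),2)$-certified. Apply
Theorems~\ref{th:search} and~\ref{th:dim}, with $\chi=c/(8N)$. For greedy
selection the inequalities of Definition~\ref{def:cert} hold without
expectations, so these theorems apply to each run separately.
\end{proof}

Steps R.2 and R.3 decompose any $\w$ with $\y\T\w=0$, and \eqref{eq:conformal}
then gives $\w\T Q\w\le N\Lambda_p\|\w\|^2$. Thus $\Lambda_n\le N\Lambda_p$, and for
$q=1$ we recover the sequential order $N(1+\Lambda_p/\mu)$. With sampled
selection, the bound falls in proportion to $1/q$ as long as
$q\le\min\{\Lambda_p/\mu,\,N\Lambda_p/\Lambda_n\}$. The second restriction is the
spectral one that already appears for SVMs without bias \cite{TBRS}. The next
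theorem shows that the first one cannot be removed.

\begin{theorem}\label{th:lower}
Let $n$ be even, $2\le p\le n/4$, $q\ge1$ and $\kappa\ge1$. There are an instance
of \eqref{eq:problem} with $I\preceq Q\preceq\kappa I$ and a nonoptimal
$\x^0\in\F$ with the following property. Every run of Algorithm~\ref{al:model}
from $\x^0$ that selects at most $q$ blocks of size at most $p$ per iteration
satisfies
\[
 h(\x^k)\ge\frac9{16}h(\x^0)\qquad\text{for all}\quad
 k\le\max\left\{\frac{n-1}{8(p-1)},\ \frac{\kappa n}{32\min\{pq,n\}}\right\}.
\]
\end{theorem}
\begin{proof}
We give one instance for each term of the maximum. Both are SVM problems, since
every positive semidefinite $Q$ arises from a linear kernel.

(a) Let $Q=I$, $C=4$, $\y=(1,-1,\dots,-1)\T$, $\delta=4/(n-1)$ and
$\x^0=(4,\delta,\dots,\delta)\T$. On $\F$ we have $x_1=\sum_{r\ge2}x_r$. Hence
$f(\x)\ge\frac n{2(n-1)}x_1^2-2x_1$, with equality if $x_2=\dots=x_n$. Setting
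$\xi=2(n-1)/n<2$, we get
\begin{equation}\label{eq:hub}
 h(\x)\ge\frac n{2(n-1)}(x_1-\xi)^2,\qquad\text{with equality at }\x^0.
\end{equation}

Suppose that $x^k_1\ge2$ and $x^k_r\le\delta$ for all $r\ge2$. Let $P_i$ be a
selected block and $\hat\x=\x^k+\bd^{k,i}$. We show that $\hat x_r\le\delta$ for
all $r\ge2$. The partial derivatives of the objective of \eqref{eq:sub} at its
solution are $\varphi_r=\hat x_r-1+\tau_i^k(\hat x_r-x_r^k)$. Assume that
$\hat x_j>\delta$ for some $j\ge2$. Then $j\in P_i$ and $\varphi_j>\delta-1$. If
some $r\in P_i\setminus\{1\}$ had $\hat x_r\le x_r^k$, then $\varphi_r\le\delta-1$,
and a small transfer from $\hat x_j$ to $\hat x_r$ would be feasible and would
lower the objective. So all variables of $P_i\setminus\{1\}$ have increased. The
equality constraint now forces $1\in P_i$ and $\hat x_1>x_1^k\ge2$, whence
$\varphi_1+\varphi_j>0$. Decreasing $\hat x_1$ and $\hat x_j$ by the same small
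amount is then feasible and lowers the objective, a contradiction.

Since $\alpha^k\le1$, it follows that $x^{k+1}_r\le\delta$ for $r\ge2$. The
variable $x_1$ can lose no more than the other variables of its block hold, so
$x_1^{k+1}\ge x_1^k-(p-1)\delta$. By induction, $x_1^k\ge7/2$ for all
$k\le(n-1)/(8(p-1))$. For these $k$, \eqref{eq:hub} gives
\[
 \frac{h(\x^k)}{h(\x^0)}\ge\Big(\frac{7/2-\xi}{4-\xi}\Big)^2\ge\frac9{16}.
\]

(b) Let $Q=\kappa I-(\kappa-1)\e\e\T/n$, $C=2$, $\y\T\e=0$ and $\x^0=\zero$. The
eigenvalues of $Q$ are $1$ and $\kappa$, and $Q\e=\e$. Hence
$h(\x)=\frac12(\x-\e)\T Q(\x-\e)$ and $h(\x^0)=n/2$. If $\|\bd\|_0\le n/4$, then
$\bd\T Q\bd\ge\frac34\kappa\|\bd\|^2$. So \eqref{eq:block} gives
$A^j\ge\frac34\kappa\|\bd^j\|^2$, while $B^j\le\kappa\|\bd^j\|^2$. As
$0\le\alpha^j\le1$,
\[
 f(\x^j)-f(\x^{j+1})\ge\frac\kappa4\|\x^{j+1}-\x^j\|^2,
 \qquad\text{and so}\qquad\sum_j\|\x^{j+1}-\x^j\|^2\le\frac{2n}\kappa .
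\]
Each step changes at most $b=\min\{pq,n\}$ variables. For $k\le\kappa n/(32b)$,
the Cauchy--Schwarz inequality gives
\[
 \e\T\x^k\le\sqrt b\sum_{j<k}\|\x^{j+1}-\x^j\|\le\sqrt{2nbk/\kappa}\le n/4 .
\]
Therefore $h(\x^k)\ge\frac12\|\x^k-\e\|^2\ge(n-\e\T\x^k)^2/(2n)\ge\frac9{16}h(\x^0)$.
\end{proof}

To compare the two theorems, let $I\preceq Q\preceq\kappa I$. We can take $\mu=1$
and use $\kappa$ in place of $\Lambda_{pq}$. Run greedy selection with
$q'=\min\{q,N\}$ blocks, $L=0$ and the exact rule. By Theorem~\ref{th:main}, the
error is halved within $\lceil8N(1+112\kappa/q')\rceil$ iterations from any
feasible point. Since $N\le2n/p$ and $N/q'\le2n/\min\{pq,n\}$, this matches
Theorem~\ref{th:lower} up to an absolute constant. This proves \eqref{eq:theta}
for all parameters covered by that theorem. The lower bound concerns one halving
of the error; we do not claim that the factor $\log(1/\varepsilon)$ is necessary.

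\section{A Realization for the Standard Starting Point}\label{sec:mesh}

Instance (a) above starts with many variables very close to a bound. From the
usual starting point $\x^0=\zero$, this effect can be limited by keeping the
iterates on a mesh that is refined gradually. The device is familiar from
scaling algorithms \cite{HS} and from dyadic conditional gradient steps
\cite{GM,Garber}. We combine it with the pairs of the PARSMO-1 implementation
in \cite{MPS}.

At $\x\in\F$, list $I_{up}(\x)$ as $i_1,i_2,\dots$ by nonincreasing $u_r$, and
$I_{low}(\x)$ as $j_1,j_2,\dots$ by nondecreasing $u_r$. Put
$\gamma_t=\max\{u_{i_t}-u_{j_t},0\}$, with $\gamma_t=0$ once a list is exhausted.
The $\gamma_t$ are nonincreasing. If exactly $m$ of them are positive, then
$u_{i_t}>u_{j_{t'}}$ for all $t,t'\le m$. Hence the first $m$ pairs $(i_t,j_t)$ are
disjoint and $m\le n/2$.

\begin{lemma}\label{lem:gaps}
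For every $\x\in\F$,
$\ h(\x)\le\min\big\{C\sum_t\gamma_t,\ \frac2\mu\sum_t\gamma_t^2\big\}$.
\end{lemma}
\begin{proof}
Since $\gamma_{m+1}=0$, there is a number $s$ with
\[
 \max\{u_{j_m},u_{i_{m+1}}\}\le s\le\min\{u_{i_m},u_{j_{m+1}}\},
\]
where undefined terms are omitted. Let $\x^*$ be the nearest solution and
$\bv=\x^*-\x$. By convexity and $\y\T\bv=0$, we have
$h(\x)\le\sum_r(u_r-s)y_rv_r$. A positive term requires either $r\in I_{up}(\x)$
and $u_r>s$, or $r\in I_{low}(\x)$ and $u_r<s$. In both cases $r$ belongs to one of
the first $m$ pairs. For these pairs $|u_{i_t}-s|+|u_{j_t}-s|=\gamma_t$, so
\[
 h(\x)\le\sum_{t\le m}\gamma_t\max\{|v_{i_t}|,|v_{j_t}|\}.
\]
The first bound follows from $|v_r|\le C$. The second follows from the
Cauchy--Schwarz inequality and $\|\bv\|^2\le2h(\x)/\mu$.
\end{proof}

Let $1\le q\le n/2$ and $\Lambda=\Lambda_{2q}$. Let $\bd^{(t)}$ have the entries
$y_{i_t}$ and $-y_{j_t}$ in positions $i_t$ and $j_t$, and zeros elsewhere.

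\begin{algorithm}[Parallel pair steps on a mesh]\label{al:mesh}
Set $\x^0=\zero$ and $\delta=C$. For $k=0,1,\dots$:
\begin{description}
\item[M.1 (Pairs)] Compute $(i_t,j_t)$ and $\gamma_t$ at $\x^k$ for $t\le q$. Stop
if $\gamma_1=0$.
\item[M.2 (Mesh)] While $\sum_{t\le q}\gamma_t<4q\Lambda\delta$, halve $\delta$.
\item[M.3 (Update)] Set $\mathcal S^k=\{t\le q:\gamma_t\ge2\Lambda\delta\}$ and
$\x^{k+1}=\x^k+\delta\sum_{t\in\mathcal S^k}\bd^{(t)}$.
\end{description}
\end{algorithm}

Both $C$ and the entries of $\x^k$ are multiples of $\delta$, so the iterates are
feasible. The method is an instance of Algorithm~\ref{al:model} with $p=2$ and
$\alpha^k=1$. Indeed, $\delta\bd^{(t)}$ solves \eqref{eq:sub} for
$\tau^k_t=\frac12\big(\gamma_t/\delta-(\bd^{(t)})\T Q\bd^{(t)}\big)$, which is
nonnegative for $t\in\mathcal S^k$.

\begin{theorem}\label{th:mesh}
Let $0<\varepsilon<nC$ and $M=4n\Lambda C^2/\varepsilon$. Algorithm~\ref{al:mesh}
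reaches $h(\x^k)\le\varepsilon$ after at most
\[
 \Big\lceil\frac{2n}q\ln\frac{nC}\varepsilon\Big\rceil+
 \min\left\{\frac{8n}qM,\ \
 64\Big(\frac nq+2q\Big)\frac\Lambda\mu\log_2\max\{M,1\}\right\}
\]
iterations.
\end{theorem}
\begin{proof}
Write $g=\sum_{t\le q}\gamma_t$. As $m\le n/2$, we have
$\sum_t\gamma_t\le ng/(2q)$. At M.3, the pairs that are not selected contribute at
most $2q\Lambda\delta\le g/2$ to $g$. Hence
\begin{equation}\label{eq:meshgain}
 f(\x^k)-f(\x^{k+1})\ge\sum_{t\in\mathcal S^k}(\delta\gamma_t-\Lambda\delta^2)
 \ge\frac\delta2\sum_{t\in\mathcal S^k}\gamma_t\ge\frac{\delta g}4\ge q\Lambda\delta^2 .
\end{equation}
While $\delta=C$, Lemma~\ref{lem:gaps} shows that this decrease is at least
$qh(\x^k)/(2n)$. Since $h(\zero)\le nC$, the first term of the bound covers all
iterations with $\delta=C$ and $h(\x^k)>\varepsilon$.

When the mesh is reduced from $2\delta$ to $\delta$, we have $g<8q\Lambda\delta$.
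Thus $\gamma_q<8\Lambda\delta$, $\sum_t\gamma_t<4n\Lambda\delta$, and
\[
 \sum_t\gamma_t^2\le g^2+\gamma_q\sum_t\gamma_t\le32(2q^2+n)\Lambda^2\delta^2 .
\]
By Lemma~\ref{lem:gaps}, the error at that moment is at most
\[
 \min\{4n\Lambda C\delta,\ 64(2q^2+n)\Lambda^2\delta^2/\mu\}.
\]
By \eqref{eq:meshgain}, the mesh $\delta=2^{-j}C$ with $j\ge1$ is therefore used in
at most $\min\{4n2^j/q,\ 64(n/q+2q)\Lambda/\mu\}$ iterations. It can be used with
$h(\x^k)>\varepsilon$ only if $4n\Lambda C\delta>\varepsilon$, that is, $2^j<M$.
Summing over these $j$ completes the proof.
\end{proof}

For a given curvature bound $\Lambda$, the estimate that does not involve $\mu$ is
proportional to $1/q$, up to rounding, for all $q\le n/2$. The linear rate
improves in proportion to $q$ for $q\le\sqrt n$, however small the condition
number is. Whether, from the origin, the linear rate can keep improving up to
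$q=n/2$ remains open.

\end{document}
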